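# Low-Rank Bandits in Quasi-Polynomial Time via Lumping

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a contextual low-rank bandit, the mean rewards of $K$ arms in $S$ contexts form an unknown matrix of rank $r$. Counting parameters suggests a regret of order $\sqrt{(S+K)T}$ over $T$ rounds. The best published bound for an efficient algorithm is of order $(S+K)^{3/4}\sqrt T$, and it requires an incoherent, well-conditioned matrix.

We show that neither the exponent $3/4$ nor these assumptions are needed in quasi-polynomial time. For every fixed rank and every $\beta>0$, we give a quasi-polynomial-time algorithm with regret $\widetilde O((S+K)^{1/2+\beta}\sqrt T)$ for all bounded reward matrices and all context distributions. The exponent $1/2$ is optimal. The algorithm never factorizes the matrix, and instead learns from the optimal values of linear programs. The analysis lumps the possible latent vectors of each row and column into a bounded number of classes.

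## 1 Introduction

A recommendation system must find a good item for each of its users, although it can try only a few items on each. This is possible when observations about one user carry information about the others. A common way to model this is to assume that the matrix of mean rewards has low rank. Without structure the optimal regret is of order $\sqrt{SKT}$, whereas a matrix of rank $r$ has only about $r(S+K)$ parameters.

Several families of methods exploit such structure. *Clustering* methods apply when there are few distinct rows [13,14]. *Spectral* methods allow general rows, but their guarantees depend on incoherence and on the condition number [8,9]. *Convex relaxations* work under arbitrary sampling, but their sample bounds grow polynomially with the required precision, even on noiseless data [6].

Regret minimization is difficult for all three. The learner can afford precise measurements only on nearly optimal entries, and these may form a sparse and irregular pattern. It must complete the matrix on that pattern, which is a non-convex problem. Moreover, being right on most entries is not enough, since the few wrong ones may be exactly the best arms.

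Jedra et al. [9] ask whether regret $\widetilde O(\sqrt{\mathrm{poly}(r)(S+K)T})$ is attainable. We consider the computational side of this question: does avoiding exhaustive search force an exponent of $S+K$ larger than $1/2$? For quasi-polynomial time and fixed rank, it does not.

**Theorem 1.** *For every $r$ and every $\beta>0$ there is an algorithm whose expected regret on every contextual bandit of rank at most $r$ is at most*
$$C_\beta\,\big(r\log((S+K)T)\big)^{C}\,(S+K)^{1/2+\beta}\sqrt T ,$$
*and whose running time is $\exp\big(O(\log^{C'}((S+K)T))\big)$. Here $C$ is absolute, $C_\beta$ depends only on $\beta$, and the constants in the running time depend only on $r$ and $\beta$.*

Regret $\Omega(\sqrt{(S+K)T})$ is unavoidable already for $r=2$ and $T\ge S+K$ (see [13]). We do not obtain polynomial time, and we do not remove the factor $(S+K)^\beta$.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 proves a rounding theorem based on lumping. Section 5 derives two learning algorithms from it, and Section 6 combines them to prove Theorem 1. Section 7 lists the remaining questions.

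## 2 Related Work

The closest result is that of Jedra et al. [9]. Their polynomial-time algorithm has regret $\widetilde O(r^{5/4}(S+K)^{3/4}\sqrt T)$ for incoherent, well-conditioned matrices and nearly uniform contexts. Lee et al. [13] obtain $\widetilde O(\sqrt{r^3(S+K)T})$ when there are only $r$ distinct rows, a case studied further in [14]. For general rank $r$, their bound grows as $T^{(3r+1)/(3r+2)}$. Jain and Pal [8] serve all users in every round and obtain, under incoherence, rate $T^{2/3}$ in general and $\sqrt T$ at rank one. Distribution-free sample bounds for low-rank prediction appear in [19], without an efficient algorithm.

Our proof uses several known ideas.

- Decomposing a graph into pieces with few large singular values follows Arora, Barak and Steurer [1]. Fast mixing from hypercontractivity is classical [4].
- Rounding by conditioning comes from [3,17]. Its use for linear programs, through correlations along walks, comes from [7,16].
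- Our lumping lemma is a form of semialgebraic regularity [5], and Lemma 6 is a container argument in the spirit of [10].
- Learning from refutation is due to [11,22], and the boosting argument is of the kind used in [20].
- Reading a few columns completely appears in adaptive matrix completion [12]. Grouping contexts by frequency appears in [13].

## 3 Preliminaries

### Low-Rank Bandits

**Definition 1 (Contextual low-rank bandit).** An instance consists of an unknown matrix $M\in[0,1]^{S\times K}$ of rank at most $r$ and an unknown distribution $\nu$ on $[S]$. In each of $T$ rounds the learner sees an independent context $s\sim\nu$, chooses an arm $a$, and receives $M(s,a)$ plus noise. The noise is independent, centred and 1-subgaussian, with a law depending only on $(s,a)$. The *regret* is the expected sum of $\max_{a'}M(s,a')-M(s,a)$. The learner knows $S,K,r,T$.

*Example 1.* Let $M(s,a)=1-(p_s-q_a)^2$, where the $q_a\in[0,1]$ are distinct and the $p_s$ are a permutation of them. The rank is at most three and no two rows coincide. A predictor can be exact on a fraction $1-1/K$ of the entries and wrong on every best arm.

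Put $n=2(S+K)$, $d=r+1$ and $D=r+2$, and fix $\beta\in(0,1]$. We may assume $r\le n\le T$, since the regret is at most $T$. We may also assume that $n$ exceeds a constant depending on $\beta$, since otherwise one standard bandit algorithm per context suffices.

The letter $C$ denotes large absolute constants. We use the following conventions.

- We set $\ell=Cd\ln(nT)$, and $\Gamma\subset\mathbb R^d$ denotes a known set with $2\le|\Gamma|\le e^\ell$.
- $A\lesssim B$ means $A\le C_\beta(n^\beta\ell)^CB$. It suffices to prove regret $\lesssim\sqrt{nT}$ and then rescale $\beta$.
- *With high probability* (w.h.p.) means with probability at least $1-e^{-\ell}$.
- *Quasi-polynomial time* means time $\exp(\ell^{O_{r,\beta}(1)})$. Arithmetic and elementary functions have unit cost.

For a measure $\mu$ we write $\mu(f)=\int f\,d\mu$. The norm $\|H\|_{(q)}$ is the $\ell_q$ norm of the singular values of $H$.

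### Local Solutions

**Definition 2 (Local solution [18]).** Consider finitely many variables with values in a finite set $\Sigma$. A *local solution of level $k$* assigns a probability distribution to the values of each set of at most $k$ variables, and these distributions agree on common variables.

With $N$ variables, the local solutions form a polytope described by $(N|\Sigma|)^{O(k)}$ linear constraints. Our objectives have integer coefficients, so we need only consider rational solutions. Conditioning on the values of $j$ variables leaves a local solution of level $k-j$.

### Three Tools

**Spanners [2].** Every finite set in $\mathbb R^D$ contains at most $D$ vectors of which every member is a linear combination with coefficients in $[-1,1]$.

**Simplicial partitions [15].** Let $d\ge2$ and $2\le s<N$. Any $N$ points in $\mathbb R^d$ can be split into classes of sizes in $[s,2s)$, each contained in a relatively open simplex, possibly unbounded, so that every hyperplane crosses $O_d((N/s)^{1-1/d})$ simplices. A hyperplane *crosses* a simplex if it meets it without containing it.

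**Matrix Bernstein inequality [21].** Let $\phi_1,\dots,\phi_m$ be i.i.d. vectors in a space of dimension at most $n$, with $\|\phi_i\|^2\le L$ and $\|\mathbb E\phi_i\phi_i^\top\|\le2$. For $\delta\in(0,1]$, the average of the $\phi_i\phi_i^\top$ is within $\delta$ of its mean in operator norm, except with probability $2ne^{-m\delta^2/(5L)}$.

## 4 Lumping Latent Vectors

We first show that a distribution on latent vectors can be lumped into boundedly many classes that decide almost every constraint. The number of classes does not depend on the precision of the constraint.

**Lemma 1 (Lumping).** *For every $d$ and $\gamma>0$ there is $J$ with the following property. To each rational distribution $\mu$ on $\Gamma$ one can assign functions $f^1,\dots,f^J:\operatorname{supp}\mu\to[0,1]$ with sum one. For any two such distributions $\mu,\mu'$, with functions $f^i,g^j$, and any interval $I$,*
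$$\sum_{(i,j)\text{ mixed}}\mu(f^i)\,\mu'(g^j)\le\gamma .$$
*Here $(i,j)$ is* mixed *if the truth value of $\langle u,v\rangle\in I$ is not constant on $\operatorname{supp}f^i\times\operatorname{supp}g^j$.*

*Proof.* Represent $\mu$ by $N$ equally weighted copies of points, where $N$ is a large multiple of $J$. Perturb the copies to make them distinct. Choose the perturbation so small that inner products move by less than a third of the least gap in $\{\langle u,v\rangle:u,v\in\Gamma\}$.

Take a simplicial partition with $s=N/J$, and let $f^i(u)$ be the fraction of copies of $u$ in class $i$. Intersecting the closed simplices with a large box encloses the classes in polytopes with $O_d(1)$ vertices. For any affine function, the polytopes on which it takes both signs correspond to classes of total mass $O_d(J^{-1/d})$.

Membership in $I$ is decided by two comparisons with thresholds. Move each threshold $\tau$ into the middle third of a gap, or beyond all the values, so that it equals no inner product of two polytope vertices. Consider polytopes $\Delta,\Delta'$ from the two partitions. If $\langle p,q\rangle-\tau$ has the same sign for all their vertex pairs, it has that sign on $\Delta\times\Delta'$. Otherwise some vertex of one polytope defines an affine function taking both signs on the other. Such pairs have total weight $O_d(J^{-1/d})$, which is at most $\gamma$ for large $J$. ∎

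**Definition 3 (Mixing norm).** Let $\rho$ be a distribution on $X\times Y$ with marginals $\mu_X,\mu_Y$. Its *mixing norm* is
$$\operatorname{mix}(\rho)=\Big\|\Big(\rho(x,y)/\sqrt{\mu_X(x)\mu_Y(y)}\Big)_{x,y}\Big\|_{(2t)},$$
where vertices of mass zero are omitted. The parameter $t=O_\beta(\log\log n)$ is a power of two, at least $4/\beta$, fixed in the next proof.

*Example 2.* A product distribution has mixing norm one. A mixture of $N$ product distributions on disjoint vertex sets has mixing norm $N^{1/(2t)}$, but it splits into pieces of norm one.

Every distribution admits a similar splitting, at the price of a factor $n^\beta$ in the degrees.

**Lemma 2 (Pieces).** *Let $\rho$ be a distribution on $X\times Y$, with $|X|,|Y|\le n$. There are disjoint sets $P\subseteq\operatorname{supp}\rho$, of total mass at least $1/2$, each satisfying:*

1. *the pairs of $P$ at any incident vertex $x$ have mass at least $n^{-\beta}/(8|X|)$, and those at any incident $y$ have mass at least $n^{-\beta}/(8|Y|)$;*
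2. *$\operatorname{mix}(\rho(\cdot\mid P))\le B_\beta$, where $B_\beta$ depends only on $\beta$.*

*Proof.* Let $\rho'$ be the restriction of $\rho$ to the pairs not yet covered, and suppose its mass exceeds $1/2$. Put $\sigma(A,B)=|A|/|X|+|B|/|Y|$. Choose $A,B$ maximizing $\rho'(A\times B)/\sigma(A,B)^{1+\beta}$, and let $P$ be the uncovered support in $A\times B$. Write $\sigma=\sigma(A,B)$.

Comparison with $X\times Y$ gives $\rho(P)\ge\frac12(\sigma/2)^{1+\beta}\ge\sigma n^{-\beta}/8$. Deleting a vertex cannot increase the ratio, so the pairs of $P$ at $x\in A$ have mass at least $\rho(P)/(\sigma|X|)$. The same holds for $y\in B$ with $|Y|$. This proves (1).

Let $\mu_X,\mu_Y$ be the marginals of $\rho_P=\rho(\cdot\mid P)$. The degree bound and maximality give, for $A'\subseteq A$ and $B'\subseteq B$,
$$\rho_P(A'\times B')\le(\sigma(A',B')/\sigma)^{1+\beta}\le(\mu_X(A')+\mu_Y(B'))^{1+\beta}.$$
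The left side is also at most $\min(\mu_X(A'),\mu_Y(B'))$. Hence
$$\rho_P(A'\times B')\le2(\mu_X(A')\mu_Y(B'))^{\theta},\qquad\theta=\tfrac{1+\beta}{2+\beta}>\tfrac12 .$$
Fix $p\in(1/\theta,2)$, with conjugate exponent $p'$. For $f,g\ge0$ of unit $L^p$ norm, integration over level sets gives
$$\mathbb E_{\rho_P}f(x)g(y)\le2\Big(\int_0^\infty\min(1,s^{-p\theta})\,ds\Big)^2=:B_0<\infty.$$
Thus the conditional expectation operator $Q$ from functions of $y$ to functions of $x$ maps $L^p$ to $L^{p'}$ with norm at most $B_0$, and so does $Q^*$. Since $|Qf|^a\le Q|f|^a$ for $a\ge1$, both map $L^q$ to $L^{qp'/p}$ with norm at most $B_0$ for every $q\ge p$.

Choose $t$ so that $2(p'/p)^t\ge\ln(2n)$. All atoms of the marginals are at least $1/(2n)$, so $\|f\|_\infty\le e\|f\|_q$ for $q\ge\ln(2n)$. Therefore $(QQ^*)^{t/2}$ maps $L^2$ to $L^\infty$ with norm at most $eB_0^t$. Every row of its kernel has at most this $L^2$ norm, and so $\operatorname{tr}(QQ^*)^t\le e^2B_0^{2t}$. This proves (2). ∎

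**Definition 4 (Constraint system).** Attach each vertex of $X$ and $Y$ to a variable and to a map $\Sigma\to\Gamma$. An assignment of the variables then determines vectors $u_x,v_y$. A *constraint system* is a finitely supported distribution $\rho$ on triples $(x,y,I)$, where $I$ is an interval and $x,y$ are attached to different variables. The *value* of an assignment, or of a local solution, is the probability that $\langle u_x,v_y\rangle\in I$. The mixing norm of $\rho$ is that of its $(x,y)$ marginal.

**Theorem 2 (Rounding).** *For all $d,B,\gamma$ there is $C_1$ such that the following holds. Suppose $\operatorname{mix}(\rho)\le B$, and take a local solution of level at least $C_1^t\ln|\Sigma|$. Then there is a random assignment that has the same single-variable marginals and whose expected value is at least the value of the solution minus $\gamma$.*

*Proof.* Take $J$ from Lemma 1 with error $\gamma/3$. Put $\lambda=\gamma/(3J^2)$ and $k=\lceil4(B/\lambda)^{2t}\ln|\Sigma|/\gamma\rceil$. We use $k+\lceil\lambda^{-t}\rceil+2$ levels.

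Draw $x_1,x_2,\dots$ independently from $\mu_X$, and identify each vertex with its variable. The expected entropy of $x_{j+1}$ given $x_1,\dots,x_j$ decreases in $j$ and lies in $[0,\ln|\Sigma|]$. Its decrements are expected conditional mutual informations, so one of the first $k$ is at most $\ln|\Sigma|/k$. Sample the corresponding $j$ variables and condition on their values. By Markov's inequality, with probability at least $1-\gamma/3$ the conditioned solution satisfies
$$\mathbb E_{x,x'\sim\mu_X}\,\mathcal I(x;x')<(\lambda/B)^{2t},\tag{1}$$
where $\mathcal I$ is mutual information. Now sample all variables independently from their conditioned marginals. This preserves the original marginals.

We claim that (1) implies $\mathbb E_\rho|\operatorname{Cov}(f_x,g_y)|<\lambda$ for all $[0,1]$-valued functions $f_x,g_y$ of the respective variables.

Suppose a random pair $(z,x)$ satisfies $\mathbb E|\operatorname{Cov}(g_z,f_x)|\ge\lambda'$. Given $z$, draw $b=\lceil\lambda'^{-2}\rceil$ independent partners $x_i$. Let $F$ be the average of the $f_{x_i}$, each multiplied by the sign of its covariance with $g_z$. In the local distribution on these $b+1$ variables, $\operatorname{Var}F\ge4\operatorname{Cov}(F,g_z)^2$. Taking expectations and expanding the variance gives
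$$\mathbb E|\operatorname{Cov}(f_{x_1},f_{x_2})|\ge4\lambda'^2-1/b\ge\lambda'^2 .$$
If the claim fails, apply this repeatedly, doubling the length of a stationary random walk on $\rho$ each time. The ends $x,x'$ of a walk of length $t$ then have expected absolute covariance at least $\lambda^t$. Their density with respect to $\mu_X\otimes\mu_X$ has $L^2$ norm $\operatorname{mix}(\rho)^t\le B^t$. By Cauchy–Schwarz and Pinsker's inequality,
$$\lambda^{2t}\le B^{2t}\,\mathbb E_{\mu_X\otimes\mu_X}\operatorname{Cov}(f_x,f_{x'})^2\le B^{2t}\,\mathbb E\,\mathcal I(x;x').$$
This contradicts (1) and proves the claim.

Finally, apply Lemma 1 to the conditioned law of each vertex's vector. For a constraint $(x,y,I)$, separate the mixed pairs of classes from the pairs on which the constraint always fails. This gives
$$\Pr_{\rm independent}(\text{fail})\le\Pr_{\rm local}(\text{fail})+\frac\gamma3+\sum_{i,j}|\operatorname{Cov}(f_x^i,g_y^j)|.$$
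Under (1), the last sum has $\rho$-average at most $J^2\lambda=\gamma/3$. Failure of (1) costs at most another $\gamma/3$. ∎

Since $t=O_\beta(\log\log n)$, the required level is polylogarithmic. The linear programs below can therefore be solved in quasi-polynomial time.

## 5 Learning from Linear Programs

The pieces and the rounding occur only in the analysis. The algorithms use the optimal value of a linear program as a statistic, through the next two lemmas.

**Lemma 3 (Hybrid).** *Let $\mathrm{val}:\Omega^m\to\mathbb R$ change by at most one when one coordinate changes. Suppose $\mathbb E_{P_1^m}\mathrm{val}-\mathbb E_{P_0^m}\mathrm{val}\ge\alpha m$. From $m$ samples of each distribution one can construct a random $h:\Omega\to[-1,1]$ with $\mathbb E[P_1(h)-P_0(h)]\ge\alpha$.*

*Proof.* Choose $j\in[m]$ uniformly. Draw the coordinates before $j$ from $P_1$ and the others from $P_0$. Let $h(\omega)$ be the change in $\mathrm{val}$ when coordinate $j$ is replaced by $\omega$. The sum over $j$ of the expected differences telescopes. ∎

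A *draw* from a measure $\Pi$ of mass at most one returns $\omega$ with probability $\Pi(\omega)$, and otherwise returns nothing. A set $F$ *separates* $\Pi_1$ from $\Pi_0$ with error $\Pi_1(\Omega\setminus F)+\Pi_0(F)$.

**Lemma 4 (Boosting).** *Let $\alpha,\gamma\in(0,1]$. Suppose that, for all probability distributions $P_i\le(4/\gamma)\Pi_i$, a procedure using $m$ samples from each returns $h:\Omega\to[-1,1]$ with $\mathbb E[P_1(h)-P_0(h)]\ge\alpha$. Then $m(\ell/\alpha\gamma)^C$ draws and $(\ell/\alpha\gamma)^C$ calls suffice to find, w.h.p., a separator with error at most $4\gamma$.*

*Proof.* Maintain $G:\Omega\to[0,1]$, with loss $L(G)=\Pi_1((1-G)^2)+\Pi_0(G^2)\le2$. Put
$$c(h)=\Pi_1((1-G)h)-\Pi_0(Gh),\qquad\theta=\alpha\gamma/8 .$$
If $c(h)\ge\theta/4$, adding $\theta h/8$ to $G$ and clipping to $[0,1]$ lowers the loss by at least $\theta^2/32$.

Suppose $L(G)\ge\gamma$. The masses $a_1=\Pi_1(1-G)$ and $a_0=\Pi_0(G)$ then sum to at least $\gamma$. If they differ by at least $\theta$, one of the constant functions $\pm1$ has $c\ge\theta$. Otherwise both are at least $\gamma/4$. In that case we can run the procedure on $P_1=(1-G)\Pi_1/a_1$ and $P_0=G\Pi_0/a_0$ by rejection sampling. It gives $\mathbb Ec(h)\ge\alpha\gamma/4-\theta=\theta$. Since $c(h)\le2$, we have $c(h)\ge\theta/2$ with probability at least $\theta/4$.

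At each step, take as candidates $\pm1$ and the outputs of $(\ell/\theta)^C$ independent calls. Abandon any call whose rejection sampling exceeds $m(\ell/\theta)^C$ draws. Estimate each $c(h)$ within $\theta/8$ from fresh draws. If some estimate is at least $3\theta/8$, update with that candidate, and otherwise stop. W.h.p. there are at most $64/\theta^2$ updates and the final loss is below $\gamma$. Return $F=\{G\ge1/2\}$. ∎

### Predicting Most Entries

The first algorithm compares entries with a threshold, under any sampling distribution.

**Theorem 3.** *Let $|X|,|Y|\le n$, let $\tau$ be known, and let $u_x,v_y\in\Gamma$ be unknown. Suppose $\Pi_1$ is supported on pairs with $\langle u_x,v_y\rangle>\tau$ and $\Pi_0$ on pairs with $\langle u_x,v_y\rangle\le\tau$. A separator with error at most $4\gamma$ can be found w.h.p. from $\lesssim n\gamma^{-C}$ draws, in quasi-polynomial time multiplied by $\gamma^{-C}$.*

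*Proof.* Put $m=\lceil256n^{1+\beta}\ell\rceil$, and give each vertex a variable in $\Gamma$. A pair labelled $+$ imposes $\langle u_x,v_y\rangle>\tau$, and a pair labelled $-$ imposes the negation. For $m$ labelled pairs, let $\mathrm{val}$ be the maximum, over local solutions, of the sum of the satisfaction probabilities. Use the level given by Theorem 2 for $B_\beta$ and error $1/8$. Changing one example changes $\mathrm{val}$ by at most one. With true labels, $\mathrm{val}=m$.

Now give any $m$ pairs independent uniform labels, and apply Lemma 2 to the empirical distribution of the pairs. A piece with $n_P$ vertices has $m_P\ge16\ell n_P$ examples. By Hoeffding's inequality, the probability that some assignment satisfies three quarters of them is at most $e^{\ell n_P}e^{-m_P/8}\le1/2$. When no assignment does, Theorem 2 shows that every local solution has value at most $7/8$ on that piece. The pieces contain half of the examples, so $\mathbb E\,\mathrm{val}\le m-m/32$.

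Given $P_1,P_0$ as in Lemma 4, draw pairs from $(P_1+P_0)/2$. Apply Lemma 3 to true labels versus uniform labels, obtaining $h$. Then $h'(e)=(h(e,+)-h(e,-))/2$ satisfies $\mathbb E[P_1(h')-P_0(h')]\ge1/16$. Lemma 4 completes the proof. ∎

### Locating the Exceptions

The second algorithm locates the rare entries on which a predictor is badly wrong. Let $\mathcal G\subseteq X\times Y$ be a known graph, with $|X|,|Y|\le n$. Each edge carries a known function
$$b_{xy}(u,v)=c_{xy}\langle u,v\rangle+c'_{xy},$$
which will be a normalized prediction error. Appending a coordinate equal to one makes it a bilinear form on $\mathbb R^D$.

In the next two lemmas, $\rho$ is a distribution on $\mathcal G$ with density $\kappa$ relative to the product of its marginals, and $\bar\kappa=\max\kappa\ge1$. Given i.i.d. edges $(x_i,y_i)_{i\le m}$ from $\rho$, define
$$H_{ij}=\kappa(x_i,y_j)/m\quad(i\ne j),\qquad H_{ii}=0 .$$

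**Lemma 5 (Sampling preserves mixing).** *Suppose $\operatorname{mix}(\rho)\le B$, $\bar\kappa\le2n$, and $m\ge n^\beta\bar\kappa$ is even. With probability at least $0.9$, all row and column sums of $H$ lie in $[1/2,2]$, and the distribution proportional to $H$ has mixing norm at most $160B$.*

*Proof.* First take independent lists of $m'=m/2$ vertices from $\mu_X$ and from $\mu_Y$, and put $H'_{ij}=\kappa(x_i,y_j)/m'$. Let $\delta=n^{-\beta/4}$.

The vectors $\phi_x=(\kappa(x,y)\sqrt{\mu_Y(y)})_y$ have squared norm at most $\bar\kappa$. Their second moment matrix has operator norm one and $\|\cdot\|_{(t)}$ norm at most $B^2$. By the matrix Bernstein inequality, its empirical version $E$ is within $\delta$ in operator norm. By Chernoff's bound, $\sum_i\kappa(x_i,y)\le2m'$ for every $y$.

Given these events, the vectors $\psi_y=(\kappa(x_i,y)/\sqrt{m'})_i$ have squared norm at most $2\bar\kappa$ and span at most $n$ dimensions. Their second moment matrix has the same nonzero spectrum as $E$, and its empirical version is $H'H'^\top$. A second application of the inequality gives
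$$\|H'\|_{(2t)}^2\le B^2+2\delta n^{1/t}\le B^2+2 .$$
The total failure probability is at most $Cn\exp(-n^{\beta/2}/C)$, and always $\|H'\|_{(2t)}\le2n$. Since $B\ge1$ and $n$ is large, $\mathbb E\|H'\|_{(2t)}\le2B$.

Let $A\subset[m]$ be a uniform subset of size $m/2$. Every off-diagonal position lies in $A\times A^c$ with the same probability, which is at least $1/4$. The corresponding block of $H$ is distributed as $H'/2$. By convexity, $\mathbb E\|H\|_{(2t)}\le4B$, so $\|H\|_{(2t)}\le80B$ with probability at least $0.95$.

Conditioning on $(x_i,y_i)$ and applying Chernoff's bound controls row $i$ and column $i$. The total failure probability is at most $4m\exp(-m/(C\bar\kappa))\le0.05$. Normalizing by these sums multiplies the norm by at most two. ∎

**Lemma 6 (Containers).** *Let $m\ge CD^2\ell\bar\kappa$. With probability at least $0.9$, every choice of vectors $u_i,v_i\in\Gamma$ satisfies*
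$$\frac1m\,\#\{i:|b_{x_iy_i}(u_i,v_i)|>D^2\}\le0.4+101D^2V,$$
*where*
$$V=\frac1m\sum_{i,j}H_{ij}\,\mathbf 1\big[|b_{x_iy_j}(u_i,v_j)|>1\big].$$

*Proof.* Put $f=\lceil100D^2\bar\kappa\rceil$. A *fingerprint* is a list of $f$ triples $(x,u,\theta)\in X\times\Gamma\times(0,1]$. A triple is *attached* to $y$ if $\kappa(x,y)\ge\theta\bar\kappa$. Define
$$\begin{aligned}
\mathcal V_y&=\{v\in\Gamma:|b_{xy}(u,v)|\le1\text{ for all triples }(x,u,\theta)\text{ attached to }y\},\\
\|u\|_{xy}&=\max_{v\in\mathcal V_y}|b_{xy}(u,v)|\qquad(\text{zero if }\mathcal V_y=\emptyset),\\
\mathcal U_x&=\{u\in\Gamma:\Pr\nolimits_{y\sim\rho(\cdot\mid x)}(\|u\|_{xy}>D)\le1/(10D)\},\\
\mathcal C&=\{(x,y):\|u\|_{xy}>D^2\text{ for some }u\in\mathcal U_x\}.
\end{aligned}$$
Each $\|\cdot\|_{xy}$ is a seminorm on $\mathbb R^D$. Take a spanner of $\mathcal U_x$. Outside a set of $y$ of conditional mass at most $1/10$, all its members have seminorm at most $D$, so all of $\mathcal U_x$ has seminorm at most $D^2$. Hence $\rho(\mathcal C)\le0.1$.

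Given $x$, the number $\theta$ selects one of at most $n+1$ sets of attached vertices. Thus there are at most $(n(n+1)|\Gamma|)^f$ sets $\mathcal C$. By Hoeffding's inequality, with probability at least $0.9$ each of them contains at most $0.2m$ sampled edges. Assume this event.

Fix any vectors $u_i,v_i$. Form a fingerprint from independent triples $(x_i,u_i,\theta)$, with $i$ and $\theta$ uniform. Let $j\in[m]$ be uniform and independent. A union bound over the triples gives
$$\Pr(v_j\notin\mathcal V_{y_j})\le f(1/m+V/\bar\kappa)\le0.1+101D^2V .$$

Next fix $y$, and add one more independent triple, with index $j$. Associate with each triple the linear functional $b_{xy}(u,\cdot)$ if it is attached to $y$, and zero otherwise. These $f+1$ functionals are i.i.d. By the spanner property and symmetry, except with probability $D/(f+1)$, the last is a combination of at most $D$ others with coefficients in $[-1,1]$. In that case it is bounded by $D$ in absolute value on $\mathcal V_y$. Therefore
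$$\mathbb E\big[\kappa(x_j,y)\,\mathbf 1[\|u_j\|_{x_jy}>D]\big]\le D\bar\kappa/f\le1/(100D).$$
Averaging over $y\sim\mu_Y$ and using Markov's inequality gives $\Pr(u_j\notin\mathcal U_{x_j})\le0.1$.

If $u_j\in\mathcal U_{x_j}$, $v_j\in\mathcal V_{y_j}$ and $|b_{x_jy_j}(u_j,v_j)|>D^2$, then $(x_j,y_j)\in\mathcal C$. Adding the three probabilities proves the lemma. ∎

Now let $u_x,v_y\in\Gamma$ be unknown true vectors. Call an edge *irregular* if $|b_{xy}(u_x,v_y)|>1$, and an *outlier* if $|b_{xy}(u_x,v_y)|>D^2$.

**Theorem 4.** *Let $z\ge1$, $\alpha=1/(120000D^2)$ and*
$$m=\big\lceil CD^2\ell n^{3\beta}|X||Y|/(\gamma z)\big\rceil .$$
*Suppose $\Pi_0$ is supported on $\mathcal G$ and gives each edge mass at most $1/z$. Suppose $\Pi_1$ is supported on outliers, and every $x\in X$ incident to its support satisfies*
$$\Pi_1\{(x',y'):(x,y')\text{ is an irregular edge}\}\le\alpha\gamma/(4m).\tag{2}$$
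*Then a separator with error at most $4\gamma$ can be found w.h.p. from $\lesssim m\gamma^{-C}$ draws, in quasi-polynomial time when $1/\gamma\le\ell^C$.*

*Proof.* Given edges $(x_i,y_i)_{i\le m}$, introduce one variable per index. Its value is either a pair $(u_i,v_i)\in\Gamma^2$ or the symbol *inactive*. Require the following with probability one in the local distributions:

- if $i$ is active, then $|b_{x_iy_i}(u_i,v_i)|>D^2$;
- if $i\ne j$ are active and $(x_i,y_j)\in\mathcal G$, then $|b_{x_iy_j}(u_i,v_j)|\le1$.

Let $\mathrm{val}$ be the maximum sum of the probabilities of being active. Put $c=30\alpha=1/(4000D^2)$, and use the level given by Theorem 2 for $160B_\beta$ and error $c$. Any index can be made inactive, so changing one edge changes $\mathrm{val}$ by at most one. Let $P_i\le(4/\gamma)\Pi_i$ be probability distributions.

Under $P_1^m$, condition (2) bounds by $\alpha m$ the expected number of pairs $i\ne j$ for which $(x_i,y_j)$ is irregular. Deactivate one index from each such pair and give the rest their true vectors. This shows $\mathbb E\,\mathrm{val}\ge m-\alpha m$.

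For $P_0^m$, apply Lemma 2 to $P_0$. The conditional distribution on a piece $P$ has $\bar\kappa\le2n$, since its marginal atoms are at least $1/(2n)$. The degree bounds also give
$$\bar\kappa\le P_0(P)\cdot\frac4{\gamma z}\cdot64n^{2\beta}|X||Y| .$$
Thus $m_P=2\lfloor mP_0(P)/4\rfloor\ge mP_0(P)/3$ meets the size requirements of Lemmas 5 and 6. With probability at least $1/2$, at least $m_P$ edges fall in $P$. Conditionally on this, the first $m_P$ of them are i.i.d. from $P_0(\cdot\mid P)$, and the conclusions of both lemmas hold for them with probability at least $0.8$.

On this event, suppose a feasible local solution leaves at most $cm_P$ of these indices inactive in expectation. Map *inactive* to an arbitrary pair of vectors. Consider the constraints $|b_{x_iy_j}(u_i,v_j)|\le1$, weighted proportionally to $H$. Both marginals of this system are at most $4/m_P$ pointwise, so the solution has value at least $1-8c$.

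Theorem 2 gives a random assignment with $\mathbb EV\le18c$ and expected active fraction at least $1-c$. Lemma 6 then implies
$$1-c\le0.4+1818D^2c<0.86,$$
a contradiction. Summing over the pieces,
$$\mathbb E_{P_0^m}(m-\mathrm{val})\ge0.4\,c\sum_Pm_P\ge cm/15=2\alpha m .$$
The two expectations of $\mathrm{val}$ differ by at least $\alpha m$. Apply Lemmas 3 and 4. ∎

## 6 From Learning to Regret

### Searching a Table

In this subsection the number of rows may be any $S$ with $2(S+K)\le n$. Put $\eta=1/(10D^2)$.

**Definition 5 (Search instance).** A *search instance* is a fixed table $w:[S]\times[K]\to[-\ell,\ell]$ for which there are unknown $u_s,v_a\in\Gamma$ with
$$|w(s,a)-\operatorname{arsinh}\langle u_s,v_a\rangle|\le\eta .$$
An entry is *useful* if $w\ge1$, and a *target* if $w\ge3$. Entries are read in batches. The *cost* is the number of reads. The *depth* is the sum, over batches, of the largest number of reads in one row.

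**Theorem 5.** *For every integer $1\le g\le S$, a quasi-polynomial-time algorithm finds w.h.p. a useful entry in all but fewer than $g$ of the rows containing a target, with cost $\lesssim Sn/g$ and depth $\lesssim Sn/g^2$.*

*Proof.* Put $R=\lceil\log_2(SK)\rceil+1$, $\gamma=1/(20R)$ and $g'=g/(4R^2)$. A row is *open* until it is solved or retired. The algorithm has $R$ phases. Each phase starts with the set $Z$ of all entries in open rows and performs at most $R$ rounds. Entries of solved or retired rows always leave $Z$. A round starting with $z=|Z|$ proceeds as follows.

*Step 1: clean the rows.* Retire the rows with more than $z/g'$ entries in $Z$. If $z\le n$, read all of $Z$, solve the rows with a useful entry, and end the phase.

Otherwise, read $C\ell$ random entries of $Z$ in each row, and solve the row if one is useful. W.h.p. at most $z/20$ useful entries remain. If $|Z|\le z/2$, end the round. If not, read in one batch a pool of i.i.d. uniform entries of $Z$. Later steps use disjoint parts of this pool.

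Split the rows of $Z$ into at most $2S$ groups of size at most $2z/S$. Split its columns into at most $2K$ groups of size at most $2z/K$. After padding with empty groups, $Z$ is a bipartite graph on sets of sizes $2S$ and $2K$. Take $\alpha,m$ from Theorem 4, and put
$$m'=\lceil8\ell m/(\alpha\gamma)\rceil,\qquad\varepsilon=SK/(40m'z).$$
Then $m'\lesssim SK/z$ and $100\le1/\varepsilon\lesssim1$.

*Step 2: predict.* For each $\tau\in\eta\mathbb Z\cap[-\ell-1,\ell+1]$, apply Theorem 3 with threshold $\sinh\tau$. The two measures are the uniform distribution on $Z$ restricted to $\{w\ge\tau+2\eta\}$ and to $\{w\le\tau-2\eta\}$. Choose the errors so that they sum to at most $\varepsilon^2$. This uses $\lesssim n$ pool entries.

Let $\hat w(e)$ be the largest $\tau$ whose separator contains $e$, or the smallest threshold if there is none. Call $e$ a *mistake* if $|\hat w(e)-w(e)|>3\eta$. Every mistake is an error of some separator, so w.h.p. there are at most $\varepsilon^2z$ mistakes.

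*Step 3: test the columns.* Using $C\ell K/\varepsilon$ pool entries, mark column groups according to their observed numbers of mistakes. By Chernoff's bound, this can be done so that w.h.p. unmarked groups have at most $\varepsilon z/K$ mistakes and marked groups have at least $\varepsilon z/(4K)$. Marked groups therefore contain at most $8\varepsilon z$ entries.

Let $Z_1$ consist of the entries in unmarked column groups with $\hat w\le2$. Let $\Pi$ be uniform on the targets in $Z_1$. The next two steps need $q\lesssim SK/z$ samples from $\Pi$, which we seek among $C(q+\ell)z/(\gamma g)\lesssim SK/g$ pool entries. If we find too few, delete $Z_1$ from $Z$ and end the round. W.h.p. this happens only if $Z_1$ contains at most $\gamma g$ targets.

*Step 4: test the rows.* Draw $m'$ targets from $\Pi$, and schedule a read of every entry in their column groups. There are at most $Q=2m'z/K\lesssim S$ such reads. Retire the rows scheduled for more than $Q/g'$ of them, and perform the rest. Mark each row group in which a mistake is seen.

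At most $m'\varepsilon z/K$ row groups are marked, and they contain at most $z/20$ entries. W.h.p. every unmarked group $x$ of an open row satisfies
$$\Pi\{(x',y'):(x,y')\text{ is a mistake}\}\le\alpha\gamma/(4m).\tag{3}$$
Indeed, for a group violating (3), the $m'$ samples all miss this set with probability at most $e^{-2\ell}$.

*Step 5: discard.* Let $Z_2$ consist of the entries of $Z_1$ in unmarked groups of open rows. On this graph define
$$b_e(u,v)=\frac{\langle u,v\rangle-\sinh\hat w(e)}{5\eta\cosh\hat w(e)} .$$
If $e=(s,a)$ is not a mistake, then $\operatorname{arsinh}\langle u_s,v_a\rangle$ is within $4\eta$ of $\hat w(e)$, which gives $|b_e|\le1$. So every irregular edge is a mistake, and (3) implies (2). A target has $\langle u_s,v_a\rangle\ge9$, while $\sinh\hat w+\cosh\hat w\le\exp(2)<9$. Hence a target in $Z_2$ has $b_e\ge1/(5\eta)>D^2$ and is an outlier.

Apply Theorem 4 with $\Pi_1$ the restriction of $\Pi$ to $Z_2$, and with $\Pi_0$ giving mass $1/z$ to each entry of $Z_2$. Draws from $\Pi_0$ require no reads. If $F\subseteq Z_2$ is the resulting separator, delete $Z_2\setminus F$ from $Z$.

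*Progress.* An entry with $\hat w>2$ is either useful or a mistake. The number of entries left after the round is therefore at most
$$\big(8\varepsilon+\tfrac1{20}+\varepsilon^2+\tfrac1{20}+4\gamma\big)z\le z/2 .$$
Thus each phase reaches the case $z\le n$ within $R$ rounds.

Suppose the open rows contain $W$ targets at the start of a phase. Each round deletes at most $4\gamma W+\gamma g$ targets from open rows. Every target of a row still open at the end must have been deleted, so at most $W/5+g/20$ such targets remain. After $R$ phases, fewer than $g/2$ remain. There are at most $2R^2$ retirement steps, each retiring fewer than $g'$ rows. Altogether, fewer than $g$ rows with a target are unsolved.

*Cost and depth.* Each round has at most three batches and $\lesssim n+SK/g\lesssim Sn/g$ reads. A pool entry falls in a given row with probability at most $2/g'$. By Chernoff's bound, w.h.p. each row receives $\lesssim Sn/g^2$ pool reads. In the other batches a row receives at most $C\ell$, $n/g'$ or $Q/g'$ reads. Summing over at most $R^2$ rounds proves the bounds. ∎

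### Proof of Theorem 1

First suppose that play proceeds in $N$ *sweeps*, with $SN\le2T$, and that every context is served once in each sweep. We maintain an incumbent arm $a_s$ for each context, initially arbitrary. Its *gap* is $\max_aM(s,a)-M(s,a_s)$.

*Simulating a search.* Fix a level $h\ge0$ with $2^h\le T$, and put
$$A(s,a)=2^h\big(M(s,a)-M(s,a_s)\big).$$
This matrix has rank at most $d$. A spanner of its rows gives factors with entries bounded by $1$ and $2^h$. Round these entries towards zero to multiples of $\eta/(4d2^h)$. The product changes by at most $\eta/2$ in each entry, and the rounded vectors lie in a known grid $\Gamma$ with $|\Gamma|\le e^\ell$.

To read $(s,a)$, play $a$ and $a_s$ alternately. Let $\hat A_j$ be $2^h$ times the mean reward difference after $j$ pairs. Put $\delta_j=C2^h\sqrt{\ell/j}$. Stop when $\delta_j\le\eta(1+|\hat A_j|)/8$, and return $\operatorname{arsinh}\hat A_j$. Repeated reads reuse the answer.

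For the analysis, draw in advance separate rewards for every possible read in this call. This defines a table $w$ independent of the randomness of the search. W.h.p. $|\hat A_j-A(s,a)|\le\delta_j$ for all entries and all $j$ up to stopping. Since $\operatorname{arsinh}'(x)\le\sqrt2/(1+|x|)$, we get $|w-\operatorname{arsinh}A|\le\eta/2$. Hence $w$ is a search instance.

A read stops as soon as $\delta_j\le\eta(1+|A(s,a)|)/10$, so it takes $\lesssim1+4^h/(1+|A(s,a)|)^2$ sweeps. Each play of $a$ loses at most $2^{-h}|A(s,a)|$ relative to the incumbent. A read therefore takes $\lesssim4^h$ sweeps and adds $\lesssim2^h$ to the regret of the incumbent. Contexts with no pending read play their incumbents.

At the end of the call, replace each incumbent by the useful arm found for it, if any. A useful entry has $A\ge1$, and an entry with $A\ge11$ is a target. Thus no incumbent gets worse. Among contexts with gap at least $11\cdot2^{-h}$, all but fewer than $g$ improve by at least $2^{-h}$. We say that the exceptions *fail*.

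*The schedule.* Let $j_*=\lceil\log_2\sqrt{T/n}\rceil$. In epoch $j=0,\dots,j_*$, go through the levels $h=0,\dots,j$. At level $h$, call the search eleven times with $g=\lceil S2^{h-j}\rceil$. After the last epoch, play the incumbents.

By induction, a context that has not failed in the current epoch has gap below $11\cdot2^{-h}$ after level $h$. At most $11S2^{h-j}$ contexts fail for the first time at level $h$, and each has gap at most $22\cdot2^{-h}$. The gaps after epoch $j$ therefore sum to at most
$$(242(j+1)+11)\,S2^{-j}\lesssim S2^{-j}.$$
By Theorem 5, a call in epoch $j$ lasts $\lesssim4^hSn/g^2\le4^jn/S$ sweeps. Its reads add $\lesssim2^hSn/g\le n2^j$ regret. The gaps at the start of the epoch sum to $\lesssim S2^{-j}$, so the incumbents also contribute $\lesssim n2^j$. The total regret is
$$\lesssim n2^{j_*}+SN2^{-j_*}\lesssim\sqrt{nT}.$$
We have used at most $\ell^C$ high-probability events, so their failure contributes $O(1)$ to the expectation.

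*Random contexts.* Spend the first $T_0=\lceil\sqrt{ST}\rceil$ rounds counting contexts, and let $N_s$ be the count of $s$. By Chernoff's bound, w.h.p. every context with $N_s<C\ell$ has $\nu(s)\le2C\ell/T_0$, and every other context has
$$N_s/(2T_0)\le\nu(s)\le2N_s/T_0 .$$
Play arbitrarily on contexts of the first kind. These contexts and the initial rounds contribute $\lesssim\sqrt{ST}$ regret.

Group the other contexts into $O(\log T)$ buckets according to $2^i\le N_s<2^{i+1}$. Run a separate sweep algorithm on each bucket, using blocks of $L_i=\lceil4\ell T_0/2^i\rceil$ rounds as sweeps. During a block, play the arm prescribed for $s$ at every arrival of $s$, and report its first reward, or zero if it does not arrive.

A given context misses a complete block with probability at most $e^{-2\ell}$. Thus w.h.p. the run coincides with one in which missing rewards are supplied from their true laws. In that run, the arms prescribed for a block are independent of its arrivals. Each context of the bucket arrives $O(\ell)$ times per block in expectation, so the expected regret is $O(\ell)$ times that of the sweep algorithm.

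A bucket has $S_i\le T_0/2^i$ contexts, and hence $S_i\lceil T/L_i\rceil\le2T$. The bound for sweeps applies to each bucket, and their sum is $\lesssim\sqrt{nT}$. Finally, the algorithm makes polylogarithmically many calls to the search, each taking quasi-polynomial time. ∎

## 7 Conclusion

For every fixed rank, regret within a factor $(S+K)^\beta$ of optimal, up to logarithms, is attainable in quasi-polynomial time. No incoherence, conditioning or uniformity of contexts is required. Lumping the latent vectors makes the level of the linear programs depend only logarithmically on the precision, and the decomposition into rapidly mixing pieces removes all assumptions on the sampling pattern.

The algorithm is not practical, and the exponent in its running time grows quickly with $r$ and $1/\beta$. We leave open whether polynomial time suffices, and whether the factor $(S+K)^\beta$ can be removed in quasi-polynomial time.
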